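# Exact Selection Thresholds and Sharp Critical Values of the Adaptive Lasso for Time Series Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every full-rank design, we determine the largest and smallest values that an adaptive lasso coefficient can take given the corresponding least squares coefficient. This yields exact thresholds for variable selection and a critical value for testing that a coefficient is zero. The test inherits the level of the least squares test in finite samples, under any data-driven choice of the tuning parameter, and its critical value cannot be lowered at any positive value of that parameter. We also settle when the test of Audrino and Camponovo (2013), which uses the least squares critical value, is valid. For fixed positive tuning it controls asymptotic size if and only if the tuning parameter reaches an explicit threshold. Over all designs with $p$ regressors its size is $2\Phi(-z_{1-\alpha/2}/p)$ rather than the claimed $\alpha$. Sharp closed-form bounds are given in terms of $p$ and the multiple correlation of the tested regressor with the others.

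## 1 Introduction

A penalized regression turns a long list of candidate predictors into a short one, and the user then has to decide which of the survivors are false positives. This paper studies that question for the adaptive lasso of Zou (2006) with least squares weights.

Oracle properties of the adaptive lasso in time series models were obtained by Kock (2016), Medeiros and Mendes (2016), and Audrino and Camponovo (2013), henceforth AC. AC also propose to test a coefficient by comparing its adaptive lasso estimate with the least squares critical value. Their Corollary 4.1 asserts that this test has asymptotic size $\alpha$, uniformly over designs and fixed tuning parameters. The argument rests on the claim that shrinkage can only lower the quantiles of the test statistic, which is illustrated for one regressor but not proved. We show that the claim fails with correlated regressors, because shrinking the other coefficients can push the tested one away from zero.

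Exact results that hold uniformly in the coefficients are available for orthogonal regressors (Pötscher and Schneider, 2009, 2010) and for the ordinary lasso (Ewald and Schneider, 2018). The work closest to ours is Amann and Schneider (2023). They show that the difference between the adaptive lasso and least squares estimates lies in an explicit compact set. For diverging tuning parameters they show that all points of this set arise as limits, and they derive confidence regions with limiting coverage one or zero. Reichold and Schneider (2025) extend this approach to cointegrating regressions. Used for testing, the set gives a critical value that grows like $\sqrt\lambda$, where $\lambda$ is the tuning parameter. We find that the sharp critical value for a zero null instead vanishes for large $\lambda$.

Significance tests for the ordinary lasso include those of Lockhart et al. (2014) and Sengupta and Janson (2024). The latter calibrate the absolute lasso coefficient exactly in the Gaussian model by conditioning on a sufficient statistic. This restricts how the tuning parameter may depend on the data, whereas we allow any dependence.

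We make two contributions.

First, we compute the exact extremes of an adaptive lasso coefficient given its own least squares estimate, for every design and sample size. This replaces the limiting selection statement in AC's Theorem 3.1 by finite sample thresholds that cannot be improved.

Second, we obtain the smallest critical value that is valid under arbitrary tuning. For fixed tuning we obtain the exact worst-case probability of a false selection, and a necessary and sufficient condition for the validity of AC's test. To our knowledge these results are new for correlated regressors.

The proofs borrow three ingredients. Inequality (A.2) below is Lemma 1 of Amann and Schneider (2023). The reduction of a nonconvex problem to finitely many points follows the principle of reverse convex programming (Hillestad and Jacobsen, 1980). The description of those points by a logarithmic barrier in each orthant is known from matrix scaling and risk parity (Marshall and Olkin, 1968; Bai, Scheinberg and Tütüncü, 2016). We prove the versions we need.

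Section 2 fixes notation. Section 3 treats variable selection and Section 4 treats testing. Section 5 gives numerical values and Section 6 concludes. Proofs are in the appendix.

## 2 Model and Notation

Let
$$Y_t=\theta^{*\prime}Z_t+\epsilon_t,\qquad t=1,\dots,n,$$
where $Z_t\in\mathbb R^p$ may contain lags of $Y_t$, contemporaneous covariates and lagged predictors. Suppose that $G_n=n^{-1}\sum_t Z_tZ_t'$ is positive definite, and let $\hat\theta_{LS}$ be the least squares estimate. For $\lambda\ge0$ the adaptive lasso estimate is
$$\hat\theta_\lambda=\arg\min_\theta\ \sum_{t=1}^n(Y_t-\theta'Z_t)^2+\lambda\sum_{j=1}^p\frac{|\theta_j|}{|\hat\theta_{LS,j}|},$$
with $\hat\theta_{\lambda,j}=0$ if $\hat\theta_{LS,j}=0$. Throughout we write
$$x=\sqrt n\,\hat\theta_{LS},\qquad b=\sqrt n\,\hat\theta_\lambda,\qquad \mu=\lambda/2 .$$
With $G=G_n$, the vector $b=b(x)$ is the unique minimizer of
$$\tfrac12(x-b)'G(x-b)+\mu\sum_{j=1}^p|b_j|/|x_j| .\tag{1}$$

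The coefficient of interest is labelled first, and $x_-=(x_2,\dots,x_p)'$. Put
$$G=\begin{pmatrix}g&q'\\ q&G_-\end{pmatrix},\qquad R^2=\frac{q'G_-^{-1}q}{g},\qquad \nu=\frac{R^2}{1-R^2}.$$
Thus $1+\nu$ is the uncentered variance inflation factor of the first regressor. We call $G$ *exchangeable* if it is invariant under permutations of the indices $2,\dots,p$. For $p=1$ we set $q=0$ and $R=0$.

For asymptotic statements, fix a positive definite matrix $C$ and $s>0$. Let $\mathcal P(C,s)$ be the class of sequences of stationary regressions, with coefficients $\theta_n^*$ that may depend on $n$, such that
$$G_n\to_{pr}C,\qquad n^{-1/2}\sum_{t=1}^n\epsilon_tZ_t\to_d N(0,\Omega).\tag{2}$$
Here $\Omega$ is any positive definite matrix for which $V=C^{-1}\Omega C^{-1}$ has $V_{11}=s^2$. Conditions (2) are those of AC.

For fixed $\lambda$ and $c\ge0$, the asymptotic size of the test of $\theta_1^*=\theta_0$ with critical value $c$ is
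$$S_{\theta_0}(c)=\sup\ \limsup_{n\to\infty}P\big(\sqrt n\,|\hat\theta_{\lambda,1}-\theta_0|>c\big),$$
where the supremum is over sequences in $\mathcal P(C,s)$ with $\theta^*_{n,1}=\theta_0$. Our bounds on $S_{\theta_0}(c)$ also hold, with the same proofs, if $c$ is replaced by a nonnegative statistic that converges to $c$ in probability.

The least squares critical value is $a=z_{1-\alpha/2}\,s$, so that $2\Phi(-a/s)=\alpha$. AC's test takes $c=a$.

## 3 Exact Selection Thresholds and Oracle Properties

Let $\mu>0$. For $\rho\in\mathbb R$ and a sign vector $\omega=(\omega_2,\dots,\omega_p)$, let $d^\omega(\rho)$ minimize the strictly convex function
$$\tfrac12d'Gd-\rho d_1-\mu\sum_{j=2}^p\log(\omega_jd_j)\tag{3}$$
over $\{d\in\mathbb R^p:\omega_jd_j>0,\ j\ge2\}$. For $t>0$ define
$$D(\rho)=\min_\omega d_1^\omega(\rho),\qquad f(t)=t-D(\mu/t),\qquad \kappa_\lambda(t)=\max\{f(t),0\}.\tag{4}$$
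We also set $\kappa_\lambda(0)=0$ and $\kappa_0(t)=t$. By Lemma A.1, $f$ is a continuous, strictly increasing bijection from $(0,\infty)$ onto $\mathbb R$. We denote its inverse by $\tau(\cdot)$.

**Theorem 3.1.** *Let $G$ be positive definite, $\lambda>0$, $t\ne0$ and $w=\mu/|t|$. Fix $x_1=t$ and let $x_-$ range over $\mathbb R^{p-1}$. Then:*

*(I) The maximum of $b_1$ is*
$$U(t)=\operatorname{median}\{t-D(w),\ 0,\ t-D(-w)\},$$
*and its minimum is $-U(-t)$.*

*(II) The maximum of $|b_1|$ is $\kappa_\lambda(|t|)$.*

The proof shows that the extremes occur when every other variable is exactly on the verge of entering the model. The theorem involves no assumption on the errors.

To describe selection, let $\mathcal M$ be the set of solutions of
$$m_j(Gm)_j=1,\qquad j=1,\dots,p .$$
It has exactly one point in each open orthant, namely the minimizer of $\frac12m'Gm-\sum_j\log|m_j|$ on that orthant. Put
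$$\ell_j=\min_{m\in\mathcal M}|m_j|,\qquad u_j=\max_{m\in\mathcal M}|m_j| .$$
Let $A$ and $\hat A$ be the supports of $\theta^*$ and $\hat\theta_\lambda$.

**Theorem 3.2.** *Let $G=G_n$ be positive definite and $\lambda>0$.*

*(I) Variable selection. If $|x_j|\le\sqrt\mu\,\ell_j$, then $b_j=0$. If $|x_j|>\sqrt\mu\,u_j$, then $b_j$ is nonzero and has the sign of $x_j$. For every other value of $x_j$, both $b_j=0$ and $b_j\ne0$ occur for suitable values of the remaining coordinates.*

*(II) Oracle property. When $\hat A=A$, AC's bias-corrected estimate*
$$b_A+G_{AA}^{-1}\big(\mu\operatorname{sign}(b_j)/|x_j|\big)_{j\in A}\tag{5}$$
*equals $\sqrt n$ times the least squares estimate computed from the regressors in $A$ alone. Suppose that (2) holds with fixed $\theta^*$, and that a possibly data-dependent tuning parameter satisfies $\hat\lambda\to_{pr}\infty$ and $\hat\lambda/n\to_{pr}0$. Then $P(\hat A=A)\to1$, and (5) minus $\sqrt n\,\theta_A^*$ converges in distribution to $N(0,C_{AA}^{-1}\Omega_{AA}C_{AA}^{-1})$.*

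Part (II) contains AC's Theorem 3.1, which requires a deterministic $\lambda_n=o(\sqrt n)$. For deterministic tuning and fixed regressors, selection consistency in the wider range is already in Amann and Schneider (2023). The new content lies in the exact thresholds of part (I).

## 4 Finite Sample Inference and Exact Size

Let $a_n>0$ be a possibly random critical value for $\sqrt n|\hat\theta_{LS,1}|$. Let $\hat\lambda\ge0$ be any function of the data, for example a BIC or cross-validation choice. With $\kappa$ computed from $G_n$, we reject $\theta_1^*=0$ when
$$\sqrt n\,|\hat\theta_{\hat\lambda,1}|>\kappa_{\hat\lambda}(a_n).\tag{6}$$

**Theorem 4.1.**

*(I) Validity. On every sample with $G_n$ positive definite, (6) implies $\sqrt n|\hat\theta_{LS,1}|>a_n$. In particular, for every tuning rule:*

- *the test has asymptotic level $\alpha$ on $\mathcal P(C,s)$ if $a_n\to_{pr}a$;*
- *it has level $\alpha$ for all $n>p$ if the regressors are nonrandom, the errors are iid centered Gaussian, and $a_n$ comes from Student's test.*

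*(II) Minimality. Compute $\kappa$ from $C$. Consider a test that compares $\sqrt n|\hat\theta_{\lambda,1}|$ with critical values $c(\lambda)\ge0$, where $c(0)=a$. Suppose $c(\lambda_1)<\kappa_{\lambda_1}(a)$ for a single $\lambda_1>0$. Then there is a tuning rule under which the lower limit of the rejection probability exceeds $\alpha$, along every null sequence in $\mathcal P(C,s)$ for which $\sqrt n\,\theta_n^*$ converges in $\mathbb R^p$.*

Part (II) applies to every $\Omega$, including that of iid Gaussian errors, and to $\theta^*=0$. The implication in (I) holds for all coefficients at once, so least squares thresholds that control the familywise error rate carry over.

Test (6) never rejects when the least squares test accepts. Part (II) shows that this is unavoidable for tests of this form if the tuning rule is unrestricted.

We now fix the tuning parameter, as AC do. Put $B=-D(0)$ and
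$$H=\max\{q'm:\ m\in\mathbb R^{p-1},\ m_j(G_-m)_j=1\text{ for all }j\}.$$
By Lemma A.1, both constants are zero if $q=0$ and positive otherwise.

**Theorem 4.2.** *Fix $\lambda>0$ and take $G=C$. Suppose either that $\theta_0=0$, $c\ge0$ and $\tau=\tau(c)$, or that $\theta_0\neq0$, $c>B$ and $\tau=c-B$. Then*
$$\max\Big\{\Phi\Big(-\frac\tau s\Big),\ 2\Phi\Big(-\frac{\max\{\tau,c-\tau\}}s\Big)\Big\}\le S_{\theta_0}(c)\le2\Phi\Big(-\frac\tau s\Big).\tag{7}$$
*Hence $S_{\theta_0}(c)=2\Phi(-\tau/s)$ whenever $c\le2\tau$. In particular, the worst-case limiting probability of selecting the first regressor when it is irrelevant is*
$$S_0(0)=2\Phi\big(-\sqrt{\lambda/2}\;\ell_1/s\big).\tag{8}$$

For test (6) with fixed $\lambda$ this gives three cases.

- If $\kappa_\lambda(a)=0$, selection is itself significant, and the size is (8).
- If $0<\kappa_\lambda(a)\le2a$, the size is exactly $\alpha$.
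- If $\kappa_\lambda(a)>2a$, the size lies in $[\alpha/2,\alpha]$. We do not determine its exact value in this case.

The theorem gives a complete answer to the question of when AC's test is valid.

**Corollary 4.1.** *Fix $\lambda>0$ and $s>0$.*

*(I) For every $C$, we have $S_0(a)\le\alpha$ if and only if $\lambda\ge2a^2H^2$.*

*(II) For every $C$ and $\theta_0\ne0$, we have $S_{\theta_0}(a)\le\alpha$ if and only if $q=0$.*

*(III) For $p\ge2$ and $c>0$, the supremum of $S_0(c)$ over all positive definite $C$ is*
$$2\Phi\big(-c/(ps)\big).$$

Thus the smallest critical value that is valid for all designs is $p$ times the least squares one. The violations in (I) and (III) occur in fixed iid models with $\theta^*=0$, which satisfy AC's assumptions. Their Corollary 4.1 is therefore false as stated. Wherever their test of a zero null is valid, we have $\kappa_\lambda(a)\le a$, so the rejection region with critical value $\kappa_\lambda(a)$ contains theirs.

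Evaluating (4) requires solving $2^{p-1}$ smooth convex problems. The next result gives a closed-form bound that can replace $\kappa_\lambda$ in (6) for any $p$. Define
$$\psi(\eta)=\tfrac12\Big(\sqrt{\nu^2\eta^2+4\nu(p-1)\eta}-\nu\eta\Big).$$

**Theorem 4.3.** *Let $p\ge2$ and let $G$ be positive definite.*

*(I) For $\lambda,t>0$ and $\eta=\lambda/(2gt^2)$,*
$$f(t)\le t\,\{1-\eta+\psi(\eta)\},$$
*with equality if $G$ is exchangeable.*

*(II) For all data and all $\lambda\ge 0$,*
$$|\hat\theta_{\lambda,1}|\le K\,|\hat\theta_{LS,1}|,\qquad K=1+(p-1)\frac{1-\sqrt{1-R^2}}{1+\sqrt{1-R^2}}<p .$$
*The constant $K$ is attained for every exchangeable $G$.*

*(III) We have $H^2\le(p-1)gR^2$ and $1/(g\ell_1^2)\le2+(p-2)R^2$. If $G$ is exchangeable, the first bound is an equality and $1/(g\ell_1^2)\ge1+(p-2)R^2$.*

Exchangeable matrices exist for all values of $(p,g,R)$, so (I) and (II) are the best bounds in terms of these quantities. By (III), the supremum of (8) over designs with given $(p,g,R)$ tends to zero if and only if
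$$\frac{\lambda}{gs^2(1+pR^2)}\to\infty .$$

The lower bounds in Theorem 4.2 use heteroscedastic errors for which $V$ is nearly singular. Our last result shows that the phenomenon persists when $V$ is held fixed. Put
$$S^V(c)=\sup_{h:\,h_1=0}P\big(|b_1(X)|>c\big),\qquad X\sim N(h,V),\quad G=C,\quad s^2=V_{11}.$$
For $V=\sigma^2C^{-1}$, this is the exact finite sample size with nonrandom regressors, $G_n=C$, and iid $N(0,\sigma^2)$ errors.

**Theorem 4.4.**

*(I) Fix positive definite $C$ and $V$ and $\lambda>0$. Let $c_\alpha^*=\inf\{c\ge0:S^V(c)\le\alpha\}$. As $\alpha\to0$,*
$$0\le\kappa_\lambda(a)-c_\alpha^*\to0\qquad\text{and}\qquad c^*_\alpha-a\to B .$$
*If $q\ne0$, the least squares critical value therefore fails at all sufficiently small levels.*

*(II) Fix $R\in(0,1)$. For $p\ge2$, let $C$ have $g=1$, $G_-=I$ and $q=R(p-1)^{-1/2}(1,\dots,1)'$, and let $V=C^{-1}$. If $\lambda\to\infty$ and $p/\lambda^2\to0$, then*
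$$\sup_{c\ge0}\big|S^V(c)-2\Phi(-\tau(c)/s)\big|\to0 .$$
*If in addition $p/\lambda\to\infty$, then $S^V(c)\to1$ for every fixed $c$.*

The design in (II) has condition number $(1+R)/(1-R)$ for all $p$. So the size of AC's test can tend to one with iid Gaussian errors and a condition number arbitrarily close to one.

## 5 Numerical Illustration

The mechanism is visible with two regressors. Let $G$ have unit diagonal and off-diagonal entry $0.8$, and take $\lambda=0.3$ and $x=(1,0.5)'$. Then $b=(1.25,0)'$, since $G(x-b)=(0.15,0.3)'=(\mu/x_1,\mu/x_2)'$. Removing the second regressor inflates the first coefficient by exactly $K=1.25$.

Table 1 evaluates Theorem 4.3 for $p=16$, the number of regressors in AC's application. The entries come from the formulas and involve no simulation.

**Table 1.** Critical values $\kappa_\lambda(a)/s$ at the 5% level for exchangeable designs with $p=16$, where $\eta=\lambda/(2ga^2)$. They are valid for all designs with the given $R^2$. The least squares value is 1.96.

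| $R^2$ | $\eta=0.1$ | $0.5$ | $1$ | $2$ | $5$ | $10$ | $K$ |
|---|---|---|---|---|---|---|---|
| 0 | 1.76 | 0.98 | 0 | 0 | 0 | 0 | 1 |
| 0.1 | 2.55 | 2.72 | 2.42 | 1.41 | 0 | 0 | 1.395 |
| 0.5 | 4.07 | 5.88 | 6.67 | 6.99 | 4.93 | 0 | 3.574 |
| 0.9 | 8.14 | 13.27 | 15.60 | 17.12 | 15.42 | 8.03 | 8.792 |

For these designs and $\lambda>0$, the value 1.96 is valid exactly when $\eta\ge15R^2$. In the second row $K<2$, so the upper bound in (7) is attained for every $\lambda$. The largest size of AC's test over $\lambda$ is then $2\Phi(-1.96/K)\approx0.16$. Over all designs, its size is about $0.33$ for $p=2$ and $0.90$ for $p=16$.

## 6 Conclusions

The exact extremes of an adaptive lasso coefficient determine its selection thresholds and the smallest critical value that is valid under arbitrary tuning. With correlated regressors, that critical value exceeds the least squares one under light shrinkage. It falls below it once $\lambda>2a^2H^2$, and it is zero once $\lambda\ge2a^2/\ell_1^2$.

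Two questions remain open here. One is the exact size under fixed tuning when $c>2\tau$, which we determine within a factor of two. The other is the exact size for a prescribed $V$ outside the regimes of Theorem 4.4.

## Appendix: Proofs of the Theorems

Write $d=x-b$ and $r=Gd$, and let $e_1$ be the first unit vector. A vector $b$ minimizes (1) if and only if $b_j=0$ whenever $x_j=0$, and
$$r_j\in\frac{\mu}{|x_j|}\,\partial|b_j|\quad\text{whenever }x_j\neq0.\tag{A.1}$$
Here $\partial|y|=\{\operatorname{sign}y\}$ for $y\ne0$ and $\partial|0|=[-1,1]$. Since $x_jr_j\le\mu$ and $b_jr_j\ge0$,
$$d_j(Gd)_j\le\mu\qquad\text{for all }j.\tag{A.2}$$
Note also that $b(-x)=-b(x)$.

For $x_-$ with nonzero entries, let $\Delta(\rho,x_-)$ be the minimizer over $d$ of
$$\tfrac12d'Gd-\rho d_1+\mu\sum_{j\ge2}|x_j-d_j|/|x_j| .$$
If all $x_j\ne0$, comparing optimality conditions gives
$$b_1=x_1-\Delta_1(r_1,x_-),\qquad |r_1|\le\mu/|x_1| .\tag{A.3}$$
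Both $b$ and $\Delta$ minimize jointly continuous, strongly convex objectives. They are therefore continuous in all their arguments, including $G$, wherever the denominators are nonzero.

**Lemma A.1.** *The function $D$ is continuous in $(\rho,G)$. Both $D$ and every $d_1^\omega$ increase in $\rho$ with slope at least $1/g$. Consequently $f$ is a continuous, strictly increasing bijection from $(0,\infty)$ onto $\mathbb R$. Moreover $D(\sqrt\mu H)=0$, and $H$ and $B$ are zero if $q=0$ and positive otherwise.*

*Proof.* The function (3) tends to infinity at the boundary of its domain and at infinity. Its minimizer is the unique solution with signs $\omega$ of
$$(Gd)_1=\rho,\qquad (Gd)_j=\mu/d_j\quad(j\ge2).\tag{A.4}$$
This system has the positive definite Jacobian $J=G+\mu\operatorname{diag}(0,d_2^{-2},\dots,d_p^{-2})$. By the implicit function theorem the solution is smooth in $(\rho,G)$, and
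$$\partial d_1^\omega/\partial\rho=(J^{-1})_{11}\ge1/J_{11}=1/g .$$
Taking the minimum over $\omega$ proves the claims on monotonicity and continuity.

Let $m^\omega$ be the solution of $m_j(G_-m)_j=1$ with signs $\omega$. By (A.4), $d_1^\omega(\rho)=0$ exactly when $\rho=\sqrt\mu\,q'm^\omega$. The zero of $D$ is the largest of these numbers, which is $\sqrt\mu H$. If $q=0$, then $H=0$. If $q\ne0$, choosing $\omega$ to match the signs of $q$ gives $H>0$. The claim on $B=-D(0)$ follows by monotonicity. ∎

**Lemma A.2.** *Let $F(\rho)=\{d:(Gd)_1=\rho,\ d_j(Gd)_j\le\mu\text{ for }j\ge2\}$. Then $\min_{d\in F(\rho)}d_1=D(\rho)$.*

*Proof.* The set contains every $d^\omega(\rho)$. It is compact, because it is closed and $d'Gd\le\rho d_1+(p-1)\mu$ on it. Among the minimizers of $d_1$, take one of largest Euclidean norm. Put $r=Gd$ and $I=\{j\ge2:d_jr_j=\mu\}$.

Suppose that $|I|<p-1$. The equations
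$$(Gv)_1=0,\qquad r_jv_j+d_j(Gv)_j=0\quad(j\in I)$$
number at most $p-1$, so they have a solution $v\ne0$. For $j\in I$ we have $r_j/d_j>0$, and hence, for all real $y$,
$$(d_j+yv_j)\big(r_j+y(Gv)_j\big)=\mu-y^2v_j^2\,r_j/d_j\le\mu .$$
The other constraints are slack, so $d\pm yv\in F(\rho)$ for small $y>0$. Minimality of $d_1$ forces $v_1=0$. One of $d\pm yv$ is then a minimizer of larger norm, a contradiction.

Thus $I=\{2,\dots,p\}$, so $d$ solves (A.4) and equals some $d^\omega(\rho)$. ∎

**Proof of Theorem 3.1.** By (A.1) and (A.2), $|r_1|\le w$ and $d\in F(r_1)$. Lemma A.2 gives
$$b_1\le t-D(r_1)\le t-D(-w).$$
If $b_1>0$, then $r_1=w$ and $b_1\le t-D(w)$. Therefore
$$b_1\le\min\big\{\max\{0,t-D(w)\},\ t-D(-w)\big\}=U(t).$$

To attain the bound, choose $\rho=w$ if $U(t)>0$ and $\rho=-w$ if $U(t)<0$. If $U(t)=0$, choose $\rho\in[-w,w]$ with $D(\rho)=t$. Let $d=d^\omega(\rho)$ satisfy $d_1=D(\rho)$, and set
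$$x=(t,d_2,\dots,d_p)',\qquad b=(U(t),0,\dots,0)'.\tag{A.5}$$
Then $x-b=d$, and (A.4) implies (A.1). Note that every coordinate of this $x$ is nonzero.

The minimum of $b_1$ follows from $b(-x)=-b(x)$. Finally, $\max\{U(t),0\}=\max\{t-D(w),0\}$. Applying this to $t$ and $-t$ gives (II). ∎

**Proof of Theorem 3.2.** (I) The case $x_j=0$ is trivial. By relabelling and symmetry we may take $j=1$ and $x_1=t>0$.

For each $\omega$, the function $t\mapsto t-d_1^\omega(\mu/t)$ is strictly increasing. By (A.4) it vanishes at $t=\sqrt\mu\,m_1$, where $m\in\mathcal M$ has signs $(1,\omega)$. Since $\mathcal M=-\mathcal M$, it follows that
$$f(t)\le0\iff t\le\sqrt\mu\,\ell_1,\qquad\text{that is,}\qquad \tau(0)=\sqrt\mu\,\ell_1.\tag{A.6}$$
Theorem 3.1(II) now gives the first assertion.

If $t>\sqrt\mu\,u_1$, then $t>\max_\omega d_1^\omega(w)=-D(-w)$, where we used $d^{-\omega}(-\rho)=-d^\omega(\rho)$. Hence $U(-t)<0$, and so $b_1>0$.

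For $m\in\mathcal M$ and $y>0$, condition (A.1) shows that
$$b(y\sqrt\mu\,m)=\max\{y-1/y,0\}\sqrt\mu\,m .$$
Let $\sqrt\mu\,\ell_1<t\le\sqrt\mu\,u_1$ and $y=t/(\sqrt\mu\,m_1)$. A point with $m_1=\ell_1$ gives $b_1\neq0$, and a point with $m_1=u_1$ gives $b_1=0$.

(II) When $\hat A=A$, the vector in parentheses in (5) is $r_A=(Gx)_A-G_{AA}b_A$. Thus (5) equals
$$G_{AA}^{-1}(Gx)_A=G_{AA}^{-1}\,n^{-1/2}\sum_tZ_{t,A}Y_t,$$
which is the scaled least squares estimate on $A$.

Every $m\in\mathcal M$ satisfies $m'Gm=p$ and $|m_j|=1/|(Gm)_j|$. Since $G_n\to_{pr}C$, both $u_j$ and $1/\ell_j$ are $O_p(1)$. Also $x_j=O_p(1)$ for $j\notin A$, while $|x_j|/\sqrt n\to_{pr}|\theta_j^*|>0$ for $j\in A$. Part (I) gives $P(\hat A=A)\to1$, and the limit law follows from (2). ∎

**Proof of Theorem 4.1.** (I) The function $\kappa_\lambda$ is nondecreasing. If $|x_1|\le a_n$, Theorem 3.1 gives $|b_1|\le\kappa_\lambda(|x_1|)\le\kappa_\lambda(a_n)$ for all $\lambda\ge0$ simultaneously.

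(II) Use the rule $\hat\lambda=0$ if $|x_1|>a$, and $\hat\lambda=\lambda_1$ otherwise. With $b$ computed at $\lambda_1$, the rejection region contains the open set
$$\{(x,G):|x_1|>a\}\ \cup\ \{(x,G):|x_1|<a,\ x_j\ne0\text{ for all }j,\ b_1>c(\lambda_1)\}.$$
Along the given sequence, $(x,G_n)\to_d(X,C)$, where $X\sim N(h,V)$ and $h_1=0$. Under this limit the first set has probability $\alpha$.

Choose $t\in(\tau(c(\lambda_1)),a)$. The point (A.5), together with $G=C$, belongs to the second set. That set has positive probability because $X$ has full support. The two sets are disjoint, so the portmanteau theorem proves the claim. ∎

**Lemma A.3.** *Take $G=C$. Let $X$ be a possibly degenerate Gaussian vector with $X_1\sim N(0,s^2)$ and $P(X_j=0)=0$ for all $j$. Then*
$$S_0(c)\ge P(|b_1(X)|>c),\qquad S_{\theta_0}(c)\ge P(|X_1-\Delta_1(0,X_-)|>c)\quad(\theta_0\ne0).$$

*Proof.* Let $h=EX$. For $\delta>0$, the matrix $V=\operatorname{Cov}(X)+\delta\operatorname{diag}(0,1,\dots,1)$ is positive definite, with $V_{11}=s^2$. Put $\Omega=CVC$, and choose $\gamma>0$ such that $C-\gamma\Omega$ is positive definite.

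Draw iid pairs $(Z_t,\epsilon_t)$ as follows. With probability $1/2$, take independent $Z_t\sim N(0,2\gamma\Omega)$ and $\epsilon_t\sim N(0,1/\gamma)$. Otherwise take $Z_t\sim N(0,2(C-\gamma\Omega))$ and $\epsilon_t=0$. Then
$$EZ_tZ_t'=C,\qquad E\epsilon_tZ_t=0,\qquad E\epsilon_t^2Z_tZ_t'=\Omega,$$
so (2) holds. With $\theta_n^*=\theta_0e_1+h/\sqrt n$ we obtain $x-\sqrt n\,\theta_0e_1\to_dX^\delta\sim N(h,V)$.

If $\theta_0=0$, continuity gives $b_1\to_db_1(X^\delta)$. If $\theta_0\ne0$, then $|x_1|\to_{pr}\infty$, and (A.3) gives
$$b_1-\sqrt n\,\theta_0\to_dX_1^\delta-\Delta_1(0,X_-^\delta).$$
Apply the portmanteau theorem to the open set $\{y:|y|>c\}$, first as $n\to\infty$ and then as $\delta\to0$. ∎

**Proof of Theorem 4.2.** *Zero null, upper bound.* By Theorem 3.1, $|b_1|>c$ implies $f(|x_1|)>c$, with $f$ computed from $G_n$. Under the null, $x_1\to_dN(0,s^2)$ and $G_n\to_{pr}C$. Continuity of $f$ in $(t,G)$ gives the upper bound.

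*Zero null, lower bounds.* Let $x^*$ be the point (A.5) for $t=\tau$, built from $d=d^\omega(\mu/\tau)$. Then $d_1=\tau-c$, $b(x^*)=ce_1$, and $r_j=(Cd)_j=\mu/x_j^*$ for all $j$.

For $y>1$, the vector $yx^*-d/y$ has first coordinate $\tau(y-1/y)+c/y>0$ and remaining coordinates $(y-1/y)d_j$. It therefore has the same signs as $x^*$. By (A.1) it equals $b(yx^*)$, and
$$b_1(yx^*)-c=\frac{(y-1)\{y\tau-(c-\tau)\}}{y}.\tag{A.7}$$
Take $X=(X_1/\tau)x^*$. By (A.7) and symmetry, $|b_1(X)|>c$ whenever $|X_1|>\max\{\tau,c-\tau\}$. Lemma A.3 gives the second lower bound in (7).

For the first, let $\tilde x=(t,x_-^{*\prime})'$ with $t>\tau$, and let $\tilde b,\tilde d,\tilde r$ be the corresponding vectors. Then $\tilde r_1\le\mu/t<r_1$, so $\tilde d\ne d$ and
$$(\tilde d-d)'(\tilde r-r)=(\tilde d-d)'C(\tilde d-d)>0 .$$
For $j\ge2$ we have $\tilde x_j=x_j^*$, and monotonicity of the subdifferential gives $(\tilde d_j-d_j)(\tilde r_j-r_j)\le0$. Hence $(\tilde d_1-d_1)(\tilde r_1-r_1)>0$, so $\tilde d_1<d_1$. It follows that $\tilde b_1=t-\tilde d_1>c$. Lemma A.3 with $X_-=x_-^*$ gives $S_0(c)\ge\Phi(-\tau/s)$.

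Formula (8) follows from (7) with $c=0$ and (A.6).

*Nonzero null, upper bound.* Here $|x_1|\to_{pr}\infty$, so $r_1\to_{pr}0$. Lemma A.2, applied to $x-b$ and to $b-x$, gives
$$D(r_1)\le x_1-b_1\le-D(-r_1).$$
Thus $|x_1-b_1|\le B+o_p(1)$. Since $x_1-\sqrt n\,\theta_0\to_dN(0,s^2)$, the upper bound follows.

*Nonzero null, lower bounds.* Choose $d=d^\omega(0)$ with $d_1=-B$. The optimality conditions give $\Delta(0,yd_-)=d/y$ for $|y|\ge1$. Lemma A.3 with $X_-=d_-$ gives $S_{\theta_0}(c)\ge P(X_1+B>c)$, which is the first lower bound.

With $X_-=(X_1/\tau')d_-$, it gives, for any $\tau'>0$ and $c\ge0$,
$$S_{\theta_0}(c)\ge P\big(|X_1|>\tau',\ |X_1|+B\tau'/|X_1|>c\big).\tag{A.8}$$
For $\tau'=c-B$, this event is $\{|X_1|>\max\{\tau',B\}\}$, which gives the second lower bound. ∎

**Proof of Corollary 4.1.** (I) By Lemma A.1,
$$\tau(a)\ge a\iff f(a)\le a\iff D(\mu/a)\ge0\iff\mu/a\ge\sqrt\mu H\iff\lambda\ge2a^2H^2 .$$
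If $\tau(a)\ge a$, the upper bound in (7) is at most $\alpha$. Otherwise $\max\{\tau(a),a-\tau(a)\}<a$, and the lower bound exceeds $\alpha$.

(II) If $q=0$, then $B=0$ and (7) gives $S_{\theta_0}(a)=\alpha$. If $q\ne0$, then $B>0$. With $c=a$ and $\tau'=a/2$, the event in (A.8) contains $\{|X_1|>a-\delta\}$ for some $\delta>0$. Its probability exceeds $\alpha$.

(III) Comparing (1) at its minimizer and at $x$ gives $|b_1|\le p|x_1|$, which proves the upper bound.

For the lower bound, fix $k\in(1,p)$. Let $\mathbf 1=(1,\dots,1)'$ and $v=\mathbf 1-ke_1$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Take $C=L\Pi+L^{-1}I$ and $X=X_1\mathbf 1$. Comparing (1) at its minimizer $b^L$ and at $kX_1e_1=X-X_1v$ gives
$$\frac L2\|\Pi(X-b^L)\|^2+\mu\frac{\|b^L\|_1}{|X_1|}\le\frac{X_1^2\|v\|^2}{2L}+\mu k .$$
For $X_1\ne0$, the vector $b^L$ is therefore bounded as $L\to\infty$. Every limit point has the form $X_1(\mathbf 1-yv)$, with
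$$k\ge|1+y(k-1)|+(p-1)|1-y|\ge k+(p-k)|1-y| .$$
Thus $y=1$ and $b_1^L\to kX_1$. Lemma A.3 and Fatou's lemma give $\sup_CS_0(c)\ge2\Phi(-c/(ks))$. Let $k\uparrow p$. ∎

**Proof of Theorem 4.3.** Write $\bar p=p-1$.

(I) Let $\rho=\mu/t=gt\eta$, $d=d^\omega(\rho)$ and $y=q'd_-$. From (A.4),
$$gd_1=\rho-y,\qquad d_-'G_-d_-=\bar p\mu-d_1y .$$
The Cauchy–Schwarz inequality $y^2\le gR^2\,d_-'G_-d_-$ then becomes
$$y^2+\nu\rho y\le g\nu\bar p\mu .$$
Hence $y\le gt\,\psi(\eta)$ and $t-d_1\le t\{1-\eta+\psi(\eta)\}$. Maximizing over $\omega$ gives the bound.

If $G$ is exchangeable, take $\omega$ constant, with the sign chosen so that $y\ge0$. By uniqueness of the minimizer of (3), $d_-$ has equal entries. So does $G_-^{-1}q$. The Cauchy–Schwarz inequality is then an equality, and $y=gt\,\psi(\eta)$.

(II) If $\nu=0$, then $\psi=0$ and $K=1$, which is attained at $\lambda=0$. Let $\nu>0$. The identity $\psi^2=\nu\eta(\bar p-\psi)$ shows that $\zeta=\bar p-\psi$ ranges over $(0,\bar p)$ as $\eta$ ranges over $(0,\infty)$. It also gives
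$$\psi-\eta=\bar p+\frac{2\bar p}{\nu}-\frac{(1+\nu)\zeta}{\nu}-\frac{\bar p^2}{\nu\zeta}\le\bar p\,\frac{(\sqrt{1+\nu}-1)^2}{\nu}=K-1,$$
with equality at $\zeta=\bar p/\sqrt{1+\nu}$. Now apply (I) and Theorem 3.1.

(III) For $m$ in the definition of $H$,
$$(q'm)^2\le gR^2\,m'G_-m=gR^2\bar p .$$
In the exchangeable case equality holds for the solutions with equal entries.

Next take $t=\sqrt\mu\,\ell_1$, so that $\eta=1/(g\ell_1^2)$ and $f(t)=0$. By (I), $\psi(\eta)\ge\eta-1$. If $\eta<1$, the claimed upper bound is trivial. If $\eta\ge1$, then $(\eta-1)^2+\nu\eta(\eta-1)\le\nu\bar p\eta$, which rearranges to
$$\eta+\frac1{(1+\nu)\eta}\le2+(p-2)R^2 .$$
In the exchangeable case $\eta-1=\psi(\eta)\ge0$, and this is an equality. The second term on the left is then at most one, which gives the lower bound. ∎

**Proof of Theorem 4.4.** Theorem 3.1 gives $S^V(c)\le2\Phi(-\tau(c)/s)$ in all cases.

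(I) The preceding bound gives $c_\alpha^*\le\kappa_\lambda(a)$. As $\alpha\to0$ we have $a\to\infty$ and $\kappa_\lambda(a)-a\to-D(0)=B$. It remains to bound $c^*_\alpha$ from below.

Fix $\delta>0$ and choose $d=d^\omega(0)$ with $d_1=-B$, so that $\Delta(0,d_-)=d$. By (A.3) and continuity, there are a neighborhood $O$ of $d_-$ and a number $t_0$ such that
$$b_1(x)>x_1+B-\delta\qquad\text{whenever }x_1>t_0\text{ and }x_-\in O .$$
Write $X_-=h_-+\beta X_1+W$, where $W$ is a nondegenerate centered Gaussian vector independent of $X_1$. Take $h_-=d_--\beta a$. For $X_1\in[a-2\delta,a-\delta]$, the conditional probability that $X_-\in O$ is at least a constant $\pi_0>0$ that does not depend on $a$.

With $\varphi$ the standard normal density, it follows that for large $a$,
$$S^V(a+B-3\delta)\ge\pi_0\,\frac\delta s\,\varphi\Big(\frac{a-\delta}s\Big)>2\Phi(-a/s)=\alpha .$$
Hence $c_\alpha^*\ge a+B-3\delta$ for all small $\alpha$. Since $\delta$ is arbitrary, (I) follows.

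(II) Here $s^2=1/(1-R^2)$ and $V_{jj}\le1/(1-R)$. Fix $M>0$. If $\tau=\tau(c)>M$, both quantities being compared lie in $[0,2\Phi(-M/s)]$. It therefore suffices to prove the matching lower bound uniformly over $\tau\le M$.

Put $\beta=R/\sqrt{p-1}$, and let $d=d^\omega(\mu/\tau)$ with all signs positive. By the proof of Theorem 4.3(I), $d_1=D(\mu/\tau)=\tau-c\le M$ and $d_2=\dots=d_p>0$. Since $d_2(d_2+\beta d_1)=\mu$, we have $d_2^2+Md_2\ge\mu$. Thus $d_2^2\ge\mu/2$ for large $\mu$.

Take $h=(0,d_2,\dots,d_2)'$ and write $X=h+\xi$. Since $p=o(\mu^2)$, a union bound shows that $\max_{j\ge2}|\xi_j|\le\sqrt{\mu/8}\le d_2/2$ with probability tending to one. We work on this event.

For $x$ with $x_j>0$ for $j\ge2$, define
$$Q(y;x)=y+\beta\sum_{j\ge2}\operatorname{median}\{x_j,\ -\beta y-\mu/x_j,\ -\beta y+\mu/x_j\}.$$
As a function of $y$, it is continuous and piecewise linear with slopes in $[1-R^2,1]$. Let $\tilde d=X-b(X)$. Solving (A.1) for each $\tilde d_j$, $j\ge2$, gives $(C\tilde d)_1=Q(\tilde d_1;X)$. By (A.4), $Q(d_1;h)=\mu/\tau$. Since $\mu|1/X_j-1/d_2|\le4|\xi_j|$,
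$$|Q(d_1;X)-Q(d_1;h)|\le4\beta\sum_{j\ge2}|\xi_j| .$$

Suppose that $b_1(X)\le c$. Then $\tilde d_1\ge X_1-c\ge d_1-|X_1|-M$, and so
$$\frac{\mu}{|X_1|}\ge(C\tilde d)_1\ge\frac\mu\tau-\mu\zeta,\qquad \zeta=\frac1\mu\Big(4\beta\sum_{j\ge2}|\xi_j|+|\xi_1|+M\Big).$$
The variable $\zeta$ does not depend on $c$, and $E\zeta=O(\sqrt p/\mu)\to0$. When $M\zeta<1$, the last inequality implies $|X_1|\le\tau/(1-M\zeta)$. Therefore
$$P(b_1(X)\le c)\le P(|X_1|\le\tau)+o(1)$$
uniformly over $\tau\le M$. This proves the first assertion.

Finally, suppose that $p/\lambda\to\infty$, and fix $t>0$. Then $\eta=\mu/t^2\to\infty$ and $\psi(\eta)/\eta\to\infty$, so $f(t)\to\infty$ by Theorem 4.3(I). Hence $\tau(c)\to0$ for every fixed $c$, and $S^V(c)\to1$. ∎

## References

Amann, N. and U. Schneider (2023). Uniform asymptotics and confidence regions based on the adaptive lasso with partially consistent tuning. *Econometric Theory* 39. arXiv:1810.02665.

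Audrino, F. and L. Camponovo (2013). Oracle properties and finite sample inference of the adaptive lasso for time series regression models. arXiv:1312.1473.

Bai, X., K. Scheinberg and R. Tütüncü (2016). Least-squares approach to risk parity in portfolio selection. *Quantitative Finance* 16, 357–376.

Ewald, K. and U. Schneider (2018). Uniformly valid confidence sets based on the Lasso. *Electronic Journal of Statistics* 12, 1358–1387.

Hillestad, R. J. and S. E. Jacobsen (1980). Reverse convex programming. *Applied Mathematics and Optimization* 6, 63–78.

Kock, A. B. (2016). Consistent and conservative model selection with the adaptive Lasso in stationary and nonstationary autoregressions. *Econometric Theory* 32, 243–259.

Lockhart, R., J. Taylor, R. J. Tibshirani and R. Tibshirani (2014). A significance test for the lasso. *Annals of Statistics* 42, 413–468.

Marshall, A. W. and I. Olkin (1968). Scaling of matrices to achieve specified row and column sums. *Numerische Mathematik* 12, 83–90.

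Medeiros, M. C. and E. F. Mendes (2016). $\ell_1$-regularization of high-dimensional time-series models with non-Gaussian and heteroskedastic errors. *Journal of Econometrics* 191, 255–271.

Pötscher, B. M. and U. Schneider (2009). On the distribution of the adaptive LASSO estimator. *Journal of Statistical Planning and Inference* 139, 2775–2790.

Pötscher, B. M. and U. Schneider (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. *Electronic Journal of Statistics* 4, 334–360.

Reichold, K. and U. Schneider (2025). Beyond the oracle property: Adaptive LASSO in cointegrating regressions with local-to-unity regressors. arXiv:2510.07204, revised March 2026.

Sengupta, S. and L. Janson (2024). The $\ell$-test: Leveraging sparsity in the Gaussian linear model for improved inference. arXiv:2406.18390.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* 101, 1418–1429.
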